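# THE MINIMAX ACCURACY OF BREAK DATES IN HIGH-DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

A common break in many series can be dated from the largest jump or by pooling all the jumps. We ask which norm of the jump vector determines the best possible accuracy when the trends are smooth, the long-run covariance matrix is given, and serial dependence is restricted one series at a time. For a roughly located break, we find the minimax error for every jump vector and every long-run covariance matrix, with constants free of the dimension. If that matrix is well conditioned and the dependence decays quickly, the date can be recovered exactly if and only if $\sum_j j^{-1/2}\gamma_{(j)}^2\to\infty$. Here $\gamma_{(j)}$ is the $j$th largest jump, and the sum stops at $j\asymp n^{8/7}$. The relevant norm is thus the Lorentz norm $\ell_{4,2}$. For $s\lesssim n^{8/7}$ jumps of size $\delta$, the minimax error is $1/(s\delta^2)+1/(s^{1/4}\delta)$. Consequently the rate $1/(s\delta^2)$, stated for this model by Chen, Wang and Wu (2019), is in general unattainable. The optimal rate is attained by a data-driven estimator that smooths each series with a bandwidth determined by the rank of its jump.

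*MSC subject classifications:* Primary 62M10, 62C20.

*Keywords and phrases:* common break, minimax rate, long-run covariance matrix, Lorentz norm, linear process.

## 1. Introduction.

When many time series change their means on the same date, pooling them should sharpen the estimate of that date. This paper determines how much can be gained when the series are dependent both over time and on one another.

We work in the model of Chen, Wang and Wu [5], with one break. The observations in $\mathbb R^p$ are

$$Y_t=f(t/n)+\gamma\mathbf 1_{t\ge\tau}+\epsilon_t,\qquad \epsilon_t=\sum_{k\ge0}A_k\eta_{t-k},\qquad t=1,\dots,n.\tag{1.1}$$

Here $f$ is a smooth trend, $\gamma\ne0$ is the jump and $\tau$ is the date. The innovations $\eta_t\in\mathbb R^{\tilde p}$ are i.i.d. with mean zero and identity covariance, and $\tilde p$ is unrestricted. The long-run covariance matrix is $\Sigma=SS^\top$, where $S=\sum_kA_k$. The series are scaled so that $\Sigma$ has unit diagonal. Dependence is restricted through the rows of the $A_k$:

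$$\max_{1\le j\le p}\sum_{k\ge i}|A_{k,j,\cdot}|_2\le c_s(i\vee1)^{-\beta},\qquad i\ge0.\tag{1.2}$$

Such coordinatewise conditions are common in high dimensions, see also [20]. They allow strong common factors.

Two estimators of $\tau$ appear in [5]. The first uses the largest jump and has error $O_{\mathbb P}(\log(np)/|\gamma|_\infty^2)$. The second maximizes the cumulative sum (CUSUM) of a weighted sum of the series. For well conditioned $\Sigma$, Theorem 4 of [5] states that its error is $O_{\mathbb P}(1/|\gamma|_2^2)$. This raises our question: *under (1.2), which norm of the jump determines how accurately the break can be dated?*

In fixed dimension the error is of order $1/(\gamma^\top\Sigma^{-1}\gamma)$ by [2]. For independent series, [1] shows that pooling can recover the date exactly. Sparse jumps are treated in [19], and [14] obtains sharp minimax results for unknown support under independent Gaussian noise. With dependence across series, [10] and [9] study the effect of common factors on least squares and CUSUM dates. For general linear processes, [4] proves the least squares rate $(\sum_k|A_k|_2)^2/|\gamma|_2^2$. Under (1.2) its numerator can be of order $p$, which cancels the gain from pooling. This factor is reduced in [16] by fitting and inverting a sparse vector autoregression, a structure that (1.2) does not provide. We know of no minimax result under (1.2).

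The answer is neither of the two norms. For $\beta>1$ and well conditioned $\Sigma$, the date can be found to within $r$ observations if and only if

$$\sum_{j\lesssim n^{8/7}}\gamma_{(j)}^2\,\frac{r^2}{r+\sqrt j}\to\infty .$$

Informally, on the time scale $m$ each series differs from its long-run approximation by a relative amount $1/m$. This discrepancy may be common to all series without affecting $\Sigma$. Averaging $s$ series reduces the long-run part by the factor $s^{-1/2}$ and leaves the discrepancy intact. Hence at most $m^2$ series can usefully be pooled on the scale $m$, and the $j$th largest jump should be used with bandwidth at least $\sqrt j$.

Several of our tools are borrowed. Locating a jump by a zero crossing is used in [8], and following it from coarse to fine scales is the edge focusing of [3]. Our weights form a minimax matched filter in the sense of [18]. The variance bound starts from the Beveridge–Nelson decomposition [13]. A similar competition between white and differenced noise produces the fourth-root rates of [7]. To handle estimated ranks we use the exponential mechanism [11], in the spirit of [6].

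In sum, we obtain (i) the minimax error for every pair $(\gamma,\Sigma)$, (ii) its closed form for well conditioned $\Sigma$, (iii) a data-driven estimator attaining that closed form, and (iv) a counterexample to Theorem 4 of [5]. Section 2 describes the estimators and Section 3 states the results. Proofs are in the Supplementary material.

## 2. Model and estimation.

We first fix notation. For a vector, $|\cdot|_q$ is the $\ell_q$ norm, and for a matrix $|\cdot|_2$ is the spectral norm. The $L^2$ norm of a random variable is $\|\cdot\|$. We order the jumps as $|\gamma_{(1)}|\ge\dots\ge|\gamma_{(p)}|$. For sequences, $(\psi*Y)_t=\sum_u\psi(u)Y_{t-u}$ and $\hat\psi(\lambda)=\sum_u\psi(u)e^{-\mathrm iu\lambda}$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed constants in the assumptions.

Let $\mathbb D=\{1,2,4,\dots\}$. The letters $m$ and $R$ always denote elements of $\mathbb D$. Put $\alpha=\min(\beta,1)$. Let $H$ and $M$ be the largest elements of $\mathbb D$ not exceeding $n^{4/(5+2\alpha)}$ and $n^{4/5}$, respectively. Finally let

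$$h_j=j^{1/(2\alpha)},\qquad N=\min(p,\lfloor H^{2\alpha}\rfloor).$$

### 2.1. A coarse-to-fine search.

Let $\phi_k(u)=(k-|u|)_+/k^2$ and $\psi_m=\phi_{16m}-\phi_{32m}$. At each *level* $R$ we choose finitely many weight vectors $w=(w_m)_{m\ge R}$ in $\mathbb R^p$ and form

$$X_R(t)=\sum_m w_m^\top(\psi_m*Y)_t.\tag{2.1}$$

If every $w_m^\top\gamma\ge0$, the jump pushes $X_R$ down just before $\tau$ and up just after it.

The search starts from a level $R_0$ and a preliminary date $t_{2R_0}$. For $R=R_0,R_0/2,\dots,1$, set

$$t_R=\min\{t\in R\mathbb Z:\ |t-t_{2R}|\le6R,\ X_R(t)>0\},\tag{2.2}$$

with $t_R=t_{2R}$ if the set is empty. The estimate is $\hat\tau=t_1$.

### 2.2. Weights for a given jump and long-run covariance matrix.

Call a family $(B_m)$ of positive semidefinite $p\times p$ matrices *admissible* if all diagonal entries are at most one and, in the case $\beta>1$, all the $B_m$ are equal. For integers $1\le r\le H$ define

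$$\mathcal I(r)=r^2\inf_{(B_m)}\sum_{r\le m\le H}\frac1m\,\gamma^\top\big(\Sigma+m^{-2\alpha}B_m\big)^{-1}\gamma,\tag{2.3}$$

where the infimum is over positive definite admissible families. The matrix $\Sigma$ may be singular. Also put

$$a(w)=\sum_m\frac{w_m^\top\gamma}{m},\qquad v(w)^2=\max_{(B_m)\text{ admissible}}\sum_m\frac{w_m^\top(\Sigma+m^{-2\alpha}B_m)w_m}{m}.$$

The *minimax weights* at level $R\le H$ maximize the concave function $2a(w)-v(w)^2$ over $(w_m)_{R\le m\le H}$.

### 2.3. Rank-dependent bandwidths.

The next procedure needs neither $\gamma$ nor $\Sigma$. Define

$$V_k(t)=\frac{5k+1}{2k^2}\sum_{k<u\le2k}(Y_{t+u}-Y_{t-u})-\frac{3k+1}{2k^2}\sum_{2k<u\le3k}(Y_{t+u}-Y_{t-u}).$$

Step 1. Let $t_0$ maximize $|V_M(t)|_\infty$ over $t\in M\mathbb Z\cap(3M,n-3M]$.

Step 2. Obtain $\hat\gamma$ from $V_{64M}(t_0)$ by setting to zero the entries of absolute value below a threshold $\omega$.

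Step 3. Draw indices $\iota(1),\iota(2),\dots$ without replacement from the support of $\hat\gamma$, with probabilities proportional to $|\hat\gamma_i|^\theta$, where $\theta=2\log_2(np)$. Stop after $N$ draws or when the support is exhausted.

Step 4. Run (2.2) from $R_0=M$ and the date $t_0$, with

$$X_R(t)=\sum_j\hat\gamma_{\iota(j)}(\psi_{m_j}*Y)_{t,\iota(j)},\qquad m_j=\min\{m\in\mathbb D:m\ge R\vee h_j\}.\tag{2.4}$$

Step 3 essentially sorts the estimated jumps. The randomization prevents the order of nearly tied jumps from depending much on the noise near the break. The procedure is the same for all $\beta>1$.

## 3. Main theorems.

We use two assumptions throughout.

**Assumption 3.1.** *(Smooth trends) $f_j\in\mathcal C^2[0,1]$ and $\max_j\sup_u|f_j''(u)|\le c_f$, where $c_f>0$ is fixed.*

**Assumption 3.2.** *(Dependence) Condition (1.2) holds for fixed $c_s>1$ and $\beta>0$, with $\beta\ne1$.*

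**Example 1.** Let $z_t\in\mathbb R^p$ and $\zeta_t\in\mathbb R$ be independent standard Gaussian sequences. For $|\ell|_\infty\le1$ and $c_0=(c_s-1)/2$, let

$$\epsilon_t=z_t+c_0\,\ell\,(\zeta_t-\zeta_{t-1}).\tag{3.1}$$

Such a term arises in growth rates when the levels share a transitory component. Assumption 3.2 holds for every $\beta$, and $\Sigma$ is the identity matrix $\mathrm{Id}$.

Let $\tau_0=\lfloor n/2\rfloor$. For given $(\gamma,\Sigma)$ define the minimax risk

$$\mathcal R(r)=\inf_{\hat\tau}\sup\mathbb P(|\hat\tau-\tau|\ge r).$$

The supremum is over $|\tau-\tau_0|\le H$ and over all trends and noise processes that satisfy Assumptions 3.1–3.2 and have long-run covariance $\Sigma$. The estimator may use $\gamma$ and $\Sigma$.

**Theorem 1.** *(Minimax risk) Let $n\ge100H$. For all $p$, $\gamma$, $\Sigma$ and $1\le r\le H$,*

$$\tfrac14\exp\big\{-C\mathcal I(r)-C\mathcal I(r)^{7/6}\big\}\le\mathcal R(r)\le C/\mathcal I(r),$$

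*where $C$ depends only on $\beta,c_s,c_f$. In particular, along any sequence of problems, $\mathcal R(r)\to0$ if and only if $\mathcal I(r)\to\infty$.*

*The upper bound is attained by (2.2) with the minimax weights, started from $R_0=H$ and $\tau_0$. For Gaussian innovations it improves to $Ce^{-\mathcal I(r)/C}$. The lower bound holds for a single Gaussian noise law known to the statistician. For $\beta>1$ this law is a moving average of order one with $\tilde p=2p$.*

**Remark 1.** For invertible $\Sigma$ we have $\mathcal I(r)\le2r\gamma^\top\Sigma^{-1}\gamma$. Since $B_m\preceq p\,\mathrm{Id}$, the two sides have the same order when $r^{2\alpha}\gtrsim p/\lambda_{\min}(\Sigma)$. This recovers the fixed-dimensional rate of [2].

For well conditioned $\Sigma$ the infimum in (2.3) can be evaluated. Define

$$J(r)=\sum_{j=1}^N\gamma_{(j)}^2\,\frac{r^2}{r+h_j}.\tag{3.2}$$

**Theorem 2.** *(Closed form) Let $1\le r\le H$.*

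*(i) If $\lambda_{\max}(\Sigma)\le\kappa$, then $\mathcal I(r)\ge J(r)/(2\kappa+2)$.*

*(ii) If $\lambda_{\min}(\Sigma)\ge1/\kappa$, then $\mathcal I(r)\le48\kappa J(r)$.*

In the next two corollaries the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

**Corollary 1.** *(Exact dating) $\mathcal R(1)\to0$ if and only if $\sum_{j\le N}j^{-1/(2\alpha)}\gamma_{(j)}^2\to\infty$.*

For $\beta>1$ the sum is the squared Lorentz $\ell_{4,2}$ norm of the $N$ largest jumps. For $1/2<\beta<1$ the index $4$ becomes $4\beta/(2\beta-1)$. For $\beta<1/2$ the condition reduces to $|\gamma|_\infty\to\infty$, so pooling does not help exact dating at all.

**Corollary 2.** *(Equal jumps) Suppose $\gamma$ has $s\le N$ nonzero entries, all of absolute value $\delta$. For $1\le r\le H$, we have $\mathcal R(r)\to0$ if and only if $r/r^*\to\infty$, where*

$$r^*=\frac1{s\delta^2}+\begin{cases}s^{-1/4}\delta^{-1},&\beta>1,\\ s^{-1/2+1/(4\beta)}\delta^{-1},&1/2<\beta<1,\\ \delta^{-2/(1+2\beta)},&\beta<1/2.\end{cases}$$

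**Example 2.** Theorem 1 also covers strong long-run factors. Let $\beta>1$ and $\Sigma=(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/2$, and let $s\le\min(N,p/2)$ series jump by $\delta$. At the smallest $m\ge r\vee\sqrt s$, give weight $\delta$ to these series and weight $-\delta$ to $s$ others. Then $a(w)=s\delta^2/m$ and $v(w)^2\le5s\delta^2/m$. By (B.1) below and Theorem 2(ii), $\mathcal I(r)\asymp s\delta^2r^2/(r+\sqrt s)$. The rate of Corollary 2 therefore survives the factor. By contrast, aggregation with weights $\gamma$ has noise-to-signal ratio $\gamma^\top\Sigma\gamma/|\gamma|_2^4\asymp\delta^{-2}$, as for a single series.

We now remove the knowledge of $\gamma$, of $\Sigma$ and of the rough date. Let $\delta^\dagger=\min\{|\gamma_j|:\gamma_j\ne0\}$ and $e_n=n^{-2/5}(\log n)^{1/2}$.

**Assumption 3.3.** *(Moments) The coordinates of $\eta_t$ are independent with uniformly bounded $q$th absolute moments for some $q>2$, and $np=O(n^{2q/5})$.*

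**Assumption 3.4.** *(Signal) $\delta^\dagger/2\ge\omega\gg e_n$, and $\tau/n$ is bounded away from $0$ and $1$.*

Both follow from the hypotheses of Theorem 4 of [5] in its finite-moment case.

**Theorem 3.** *(Data-driven estimator) Let Assumptions 3.1–3.4 hold with $\beta>1/2$, and let $\lambda_{\max}(\Sigma)\le\kappa$. Then the estimator of Section 2.3 satisfies, uniformly over integers $r\ge1$,*

$$\mathbb P(|\hat\tau-\tau|\ge r)\le C/J(r)+o(1).$$

**Remark 2.** If also $\lambda_{\min}(\Sigma)\ge1/\kappa$, Theorems 1 and 2 show that the condition $J(r)\to\infty$ cannot be weakened for $r\le H$. The same holds for $H<r\le n/4$. If $\gamma$ has more than $N$ nonzero entries, then $J(r)\ge NH\delta^{\dagger2}/2\to\infty$ automatically. Otherwise $J(r)\ge r|\gamma|_2^2/2$. In that case, under i.i.d. Gaussian noise, two dates $2r$ apart have Kullback–Leibler divergence at most $2\kappa J(r)$.

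Finally, a CUSUM of the unsmoothed series cannot reach these rates for any choice of weights.

**Proposition 1.** *(Aggregated CUSUM) Let $f=0$ and $|\gamma|_\infty\to0$. Let $w\in\mathbb R^p\setminus\{0\}$ be deterministic, and take the noise (3.1) with $\ell=\mathrm{sign}(w)$. Put $Z_t=\hat w^\top Y_t$, where $|\hat w_j-w_j|\le o_{\mathbb P}(1)|w_j|$ uniformly in $j$. Let $\mathcal W$ be a possibly random window of deterministic length $\gg\log(np)$, which contains any fixed neighborhood of $\tau$ with probability tending to one. Let $\bar Z$ be the mean of $Z_t$ over $\mathcal W$. If $\tilde\tau$ maximizes $D_t=\sum_{u\in\mathcal W,u<t}(\bar Z-Z_u)$ over $\mathcal W$, then $|\tilde\tau-\tau|\to\infty$ in probability.*

**Remark 3.** Take $p=n$, $\gamma=\delta\mathbf 1$, and the noise (3.1) with $\ell=\mathbf 1$. For $\delta=n^{-0.3}$ or $\delta=n^{-0.2}$, with bandwidth $b=n^{-1/3}$, all hypotheses of Theorem 4 of [5] hold. That theorem asserts a bounded error, and Remark 4 there asserts exact recovery. Proposition 1 with $w=\gamma$ shows that the error of that estimator diverges in both cases.

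For $\delta=n^{-0.3}$ no estimator has uniformly bounded error, since the minimax rate is $n^{0.05}$. The rate of [4] is $n^{0.6}$ here. For $\delta=n^{-0.2}$ the estimator of Section 2.3 finds $\tau$ exactly with probability tending to one.

The proof in [5] bounds short partial sums of the aggregated noise through its long-run variance, and this bound is not uniform in $p$. The example does not affect the first-stage results of [5]. These comments concern the 2019 version, which we have not compared with the journal version.

**Remark 4.** We do not treat $\beta=1$ or derive limit laws. The data-driven result requires $\beta>1/2$ and bounded $\lambda_{\max}(\Sigma)$. Optimality is in the minimax sense, and smaller bandwidths can do better for particular noise laws, such as independent series.

---

# SUPPLEMENTARY MATERIAL

## APPENDIX A: SOME USEFUL LEMMAS

The *test points* of level $R$ are the $t\in R\mathbb Z$ with $R-1\le t-\tau\le10R$ or $-10R\le t-\tau\le-R$. They are deterministic, and there are at most $21$ of them. Level $R$ is *correct* if $X_R(t)>0$ at its test points $t\ge\tau$ and $X_R(t)<0$ at the others. Put $\rho(x)=\min(|x|,1/|x|)$.

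**Lemma 1** (Properties of the filters). *Let $m\ge R$ and $G_m(d)=\sum_{u\le d}\psi_m(u)$, so that $\psi_m$ maps $\mathbf 1_{t\ge\tau}$ to $G_m(t-\tau)$.*

*(i) At a test point of level $R$, $G_m(t-\tau)\ge R/(128m)$ if $t\ge\tau$, and $G_m(t-\tau)\le-R/(128m)$ otherwise.*

*(ii) $|\sum_u\psi_m(u)f_j((t-u)/n)|\le c_f(32m/n)^2$.*

*(iii) $(1+m|\lambda|)|\hat\psi_m(\lambda)|\lesssim\rho(m\lambda)$ for $|\lambda|\le\pi$.*

*Proof.* Let $k=16m$ and $0\le d<k$. Since $\sum_{u>d}\phi_k(u)=(k-d)(k-d-1)/(2k^2)$,

$$G_m(d)=\frac{2k(2d+1)-3d(d+1)}{8k^2}\ge\frac{d+2}{8k}.$$

The filter $\psi_m$ is even with sum zero, so $G_m(-1-d)=-G_m(d)$. This gives (i).

The filter annihilates linear functions, vanishes for $|u|\ge32m$ and has $\ell_1$ norm at most $2$. Taylor's formula gives (ii).

Finally $\hat\phi_k(\lambda)=\{\sin(k\lambda/2)/(k\sin(\lambda/2))\}^2$ satisfies $0\le1-\hat\phi_k\le k^2\lambda^2$ and $\hat\phi_k\le\pi^2/(k\lambda)^2$. Hence $|\hat\psi_m(\lambda)|\lesssim\rho(m\lambda)^2$, which gives (iii). □

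**Lemma 2** (The search). *For an integer $r\ge1$, let $R(r)$ be the largest $R$ with $8(R-1)<r$. Then $r/16\le R(r)\le r$. If $|t_{2R_0}-\tau|\le4R_0$ and all levels from $R_0$ down to $\min\{R(r),R_0\}$ are correct, then $|\hat\tau-\tau|<r$.*

*Proof.* The bounds on $R(r)$ follow from its definition. Suppose $|t_{2R}-\tau|\le4R$ and level $R$ is correct. The points searched in (2.2) lie within $10R$ of $\tau$, and they include the multiple of $R$ in $[\tau+R-1,\tau+2R-2]$. Hence $-R<t_R-\tau\le2R-2$. In particular $|t_R-\tau|\le4(R/2)$, so the argument can be repeated at the next level.

The levels below $R$ move the estimate by at most $6(R/2+\dots+1)=6(R-1)$, whether or not they are correct. Correctness down to level $R$ therefore gives $|\hat\tau-\tau|\le8(R-1)$. □

**Lemma 3** (Variance). *Under Assumption 3.2, any finite deterministic family $w$ satisfies $\|\sum_mw_m^\top(\psi_m*\epsilon)_t\|\lesssim v(w)$.*

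*Proof.* Let $A(\lambda)=\sum_kA_kz^k$ with $z=e^{-\mathrm i\lambda}$. We first find an admissible family such that

$$|(A(\lambda)-S)^\top w_m|_2\lesssim|\lambda|^\alpha(w_m^\top B_mw_m)^{1/2},\qquad|\lambda|\le\pi.\tag{A.1}$$

If $\beta<1$, the $j$th row of $A(\lambda)-S$ has norm at most

$$\sum_k|A_{k,j,\cdot}|_2\min(2,k|\lambda|)\le c_s|\lambda|\sum_{1\le i\le\lceil2/|\lambda|\rceil}i^{-\beta}\lesssim|\lambda|^\beta.$$

So (A.1) holds with $B_m=\mathrm{sign}(w_m)\mathrm{sign}(w_m)^\top$.

If $\beta>1$, write $A(\lambda)-S=(z-1)\sum_{i\ge1}T_iz^{i-1}$, where $T_i=\sum_{k\ge i}A_k$ has rows of norm at most $c_si^{-\beta}$. Let $c_\beta=\sum_{i\ge1}i^{-\beta}$. By Cauchy–Schwarz,

$$|(A(\lambda)-S)^\top w_m|_2^2\le\lambda^2c_\beta\sum_ii^\beta|T_i^\top w_m|_2^2.$$

So (A.1) holds with all $B_m$ equal to $(c_s^2c_\beta)^{-1}\sum_ii^\beta T_iT_i^\top$, whose diagonal entries are at most one.

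Put $\sigma_m^2=w_m^\top(\Sigma+m^{-2\alpha}B_m)w_m$. Since $|\lambda|^\alpha\le m^{-\alpha}(1+m|\lambda|)$, (A.1) gives $|A(\lambda)^\top w_m|_2\lesssim(1+m|\lambda|)\sigma_m$. By Parseval's identity and Lemma 1(iii), the variance is at most a constant times

$$\int_{-\pi}^\pi\Big(\sum_m\rho(m\lambda)\sigma_m\Big)^2d\lambda\le\Big(\sup_\lambda\sum_m\rho(m\lambda)^{1/2}\Big)\sum_m\sigma_m^2\int_{\mathbb R}\rho(m\lambda)^{3/2}d\lambda\lesssim\sum_m\frac{\sigma_m^2}m.$$

The supremum is finite because $m$ is dyadic. The last sum is at most $v(w)^2$. □

Let $\tilde\epsilon_t=\sum_{k<M}A_k\eta_{t-k}$.

**Lemma 4** (Maximal inequality). *Let Assumptions 3.2–3.3 hold. Consider $O(n/M)$ deterministic sequences $(c_t)$, each with $|c_t|\le1$ and $O(M)$ nonzero terms. With probability tending to one, all of them satisfy*

$$\Big|\sum_tc_t\epsilon_t\Big|_\infty\le C(M\log n)^{1/2},\qquad\Big|\sum_tc_t(\epsilon_t-\tilde\epsilon_t)\Big|_\infty\le CM^{-\beta}(M\log n)^{1/2}.$$

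*Proof.* A coordinate of the first sum, or of $M^\beta$ times the second, has the form $\sum_lb_l^\top\eta_l$. By (1.2), $\max_l|b_l|_2\le c_s$ and $\sum_l|b_l|_2\lesssim M$. Hence $\sum_l|b_l|_2^2\lesssim M$ and $\sum_l|b_l|_q^q\lesssim M$.

For independent centered variables $U_i$, the Fuk–Nagaev inequality [12] states that

$$\mathbb P\Big(\Big|\sum U_i\Big|>x\Big)\le C_qx^{-q}\sum\mathbb E|U_i|^q+2\exp\Big(-c_qx^2\big/\sum\mathbb EU_i^2\Big).$$

Take $x=C(M\log n)^{1/2}$ and a union bound over the $O(np/M)$ sums. The polynomial terms total $O(np(M\log n)^{-q/2})=o(1)$. The exponential terms total $o(1)$ for large $C$, since $p$ is polynomial in $n$. □

## APPENDIX B: PROOF OF THE MINIMAX BOUNDS

**Proof of Theorem 1, upper bound.** We first show that, for $1\le r\le H$,

$$\mathcal I(r)/r^2=\max_w\{2a(w)-v(w)^2\}=\max_{w\ne0}a(w)^2/v(w)^2,\qquad w=(w_m)_{r\le m\le H}.\tag{B.1}$$

The function $\Psi(w,B)=2a(w)-\sum_mm^{-1}w_m^\top(\Sigma+m^{-2\alpha}B_m)w_m$ is continuous, concave in $w$ and affine in $B$. The admissible families form a compact convex set. The minimax theorem [15] therefore gives $\sup_w\min_B\Psi=\min_B\sup_w\Psi$.

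For positive definite families, $\sup_w\Psi$ is the sum in (2.3). Replacing $B_m$ by $(1-\varepsilon)B_m+\varepsilon\,\mathrm{Id}$ multiplies $\sup_w\Psi$ by at most $1/(1-\varepsilon)$, so such families suffice. The maximum is attained because $v$ is a norm. Rescaling $w$ gives the second equality in (B.1).

Let $w$ be the minimax weights at level $R$. Changing the sign of one $w_m$ leaves $v(w)$ unchanged, so every $w_m^\top\gamma\ge0$. By rescaling, $a(w)=v(w)^2=\mathcal I(R)/R^2$. We bound the three parts of $X_R(t)$ at a test point.

The jump part has the correct sign by Lemma 1(i). Its size is at least $Ra(w)/128=\mathcal I(R)^{1/2}v(w)/128$.

For the trend part, take all matrices of the family equal to $\mathrm{sign}(w_m)\mathrm{sign}(w_m)^\top$. This shows $|w_m|_1\le m^{1/2+\alpha}v(w)$. By Lemma 1(ii) and the definition of $H$, the trend part is at most

$$Cv(w)n^{-2}\sum_{m\le H}m^{5/2+\alpha}\lesssim v(w).$$

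The noise part has standard deviation at most $Cv(w)$ by Lemma 3.

If $\mathcal I(R)$ exceeds a large constant, Chebyshev's inequality shows that level $R$ is incorrect with probability at most $C/\mathcal I(R)$. For Gaussian innovations the bound is $Ce^{-c\mathcal I(R)}$. For smaller $\mathcal I(R)$ both bounds are trivial.

It remains to sum over levels. Let $2R\le H$ and take $B_R=B_{2R}$ in (2.3). The term $m=R$ is then at most twice the term $m=2R$, so $\mathcal I(2R)\ge\frac43\mathcal I(R)$. Also $\mathcal I(r)/r^2$ is nonincreasing, so $\mathcal I(R(r))\ge\mathcal I(r)/256$. Summing over $R(r)\le R\le H$ and applying Lemma 2 proves both upper bounds. □

**Proof of Theorem 1, lower bound.** Write $\mathcal I=\mathcal I(r)$. Choose a positive definite admissible family with

$$r^2\sum_{r\le m\le H}Q_m/m\le2\mathcal I,\qquad Q_m=\gamma^\top(\Sigma+m^{-2\alpha}B_m)^{-1}\gamma.\tag{B.2}$$

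The proof has three steps.

*Step 1. The noise.* Let $z_t$, $\zeta_t$ and $\zeta_t^{(m)}$ be independent standard Gaussian sequences in $\mathbb R^p$, and let $L$ be the lag operator. For $\beta>1$ put

$$\epsilon_t=\Sigma^{1/2}z_t+c_1B_H^{1/2}(1-L)\zeta_t.$$

For $\beta<1$ put

$$\epsilon_t=\Sigma^{1/2}z_t+c_1\sum_{r\le m\le H}B_m^{1/2}d_m(L)\zeta_t^{(m)},\qquad d_m(z)=\frac{m^{-\beta}(1-z)}{1-(1-1/m)z}.$$

The coefficients of $d_m$ are $m^{-\beta}$ at lag zero and $-m^{-\beta-1}(1-1/m)^{k-1}$ at lag $k\ge1$. Their absolute sum over lags $k\ge i\ge1$ and over all dyadic $m$ is

$$\sum_mm^{-\beta}(1-1/m)^{i-1}\le e\sum_mm^{-\beta}e^{-i/m}\lesssim i^{-\beta}.$$

Since $c_s>1$, (1.2) holds in both cases for a small $c_1=c_1(\beta,c_s)>0$. The added filters vanish at $z=1$, so the long-run covariance is $\Sigma$.

Let $F(\lambda)$ be $2\pi$ times the spectral density. On the unit circle we have $|1-e^{-\mathrm i\lambda}|\ge2|\lambda|/\pi$ and $|d_m(z)|\ge m^{-\beta}|1-z|/(|1-z|+1/m)$. Hence, in both cases and for $r\le m\le H$,

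$$F(\lambda)\succeq\Sigma,\qquad F(\lambda)\succeq c\min(1,m|\lambda|)^2(\Sigma+m^{-2\alpha}B_m).\tag{B.3}$$

*Step 2. The two means.* Put $x=(\Sigma+H^{-2\alpha}B_H)^{-1}\gamma$ and $y=\gamma-\Sigma x=H^{-2\alpha}B_Hx$. Then $Q_H=x^\top\Sigma x+H^{-2\alpha}x^\top B_Hx$. Since $B_H$ has diagonal at most one, Cauchy–Schwarz and (B.2) give

$$r|y|_\infty\le rH^{-\alpha}Q_H^{1/2}\le(2\mathcal I)^{1/2}H^{1/2-\alpha}.$$

Let $\chi$ be the indicator of $\{\tau_0-r,\dots,\tau_0+r-1\}$. Then $|\hat\chi|\le2r$ and $(2\pi)^{-1}\int_{-\pi}^{\pi}|\hat\chi|^2=2r$. Set $K^3=\max(1,16\mathcal I^{1/2}/c_f)$ and $\lambda_0=1/(KH)$, and define

$$g(t)=\frac1{2\pi}\int_{-\lambda_0}^{\lambda_0}\hat\chi(\lambda)e^{\mathrm it\lambda}d\lambda,\qquad f(u)=y\,g(nu).$$

The function $g$ is real and $|g''|\le r\lambda_0^3$. Using $n^2\le(2H)^{5/2+\alpha}$, we obtain $|f_j''|\le16\mathcal I^{1/2}K^{-3}\le c_f$. By symmetry $f'$ vanishes at a point of $[0,1]$. Thus $|f_j'|\le c_f$ on $[0,1]$ as well, as [5] also requires.

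Let $P_0$ have date $\tau_0-r$ and no trend. Let $P_1$ have date $\tau_0+r$ and trend $f$. The difference of their means is the restriction to $\{1,\dots,n\}$ of $\Delta_t=\gamma\chi(t)-yg(t)$. Its Fourier transform is $\hat\chi(\lambda)\Sigma x$ for $|\lambda|\le\lambda_0$, and $\hat\chi(\lambda)\gamma$ elsewhere.

*Step 3. The divergence.* For Gaussian laws with a common covariance, $2\,\mathrm{KL}(P_0,P_1)$ is the supremum of $(\sum_tb_t^\top\Delta_t)^2/\|\sum_tb_t^\top\epsilon_t\|^2$ over $b_1,\dots,b_n\in\mathbb R^p$. By Parseval's identity and Cauchy–Schwarz,

$$2\,\mathrm{KL}(P_0,P_1)\le\frac1{2\pi}\int_{-\pi}^\pi\hat\Delta^*F^{-1}\hat\Delta\,d\lambda.$$

Let $r'$ be the smallest element of $\mathbb D$ with $r'\ge r$. We split the integral and use (B.3).

- On $|\lambda|\le\lambda_0$ we have $x^\top\Sigma F^{-1}\Sigma x\le x^\top\Sigma x\le Q_H$. The contribution is $\lesssim r^2Q_H/H$.
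- On $\lambda_0<|\lambda|\le1/H$ we have $\gamma^\top F^{-1}\gamma\lesssim Q_H/(H\lambda)^2$. The contribution is $\lesssim Kr^2Q_H/H$.
- On $1/m<|\lambda|\le2/m$, for $r'<m\le H$, the contribution is $\lesssim r^2Q_m/m$.
- On $|\lambda|>1/r'$ the contribution is $\lesssim rQ_{r'}\le2r^2Q_{r'}/r'$.

By (B.2), $\mathrm{KL}(P_0,P_1)\lesssim K\mathcal I\lesssim\mathcal I+\mathcal I^{7/6}$. The events $\{|\hat\tau-\tau_0\pm r|<r\}$ are disjoint. Every test between $P_0$ and $P_1$ has maximal error probability at least $e^{-\mathrm{KL}(P_0,P_1)}/4$, by Theorem 2.2 of [17]. This proves the lower bound. □

## APPENDIX C: PROOF OF THE CLOSED FORM

**Proof of Theorem 2(i).** Let $m_j$ be as in (2.4) with $r$ in place of $R$. Take distinct coordinates $\iota(j)$ and any numbers $x_j$, for $j=1,2,\dots$ up to at most $N$. Form $w$ by placing $x_j$ in coordinate $\iota(j)$ of $w_{m_j}$.

Since $m_j=m$ implies $j\le m^{2\alpha}$, the vector $w_m$ has at most $m^{2\alpha}$ nonzero entries. Hence $w_m^\top B_mw_m\le|w_m|_1^2\le m^{2\alpha}|w_m|_2^2$. For every $r\ge1$ we thus have

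$$v(w)^2\le(\kappa+1)\sum_jx_j^2/m_j.\tag{C.1}$$

Now let $r\le H$, so that $r\le m_j\le H$. Let $\iota(j)$ be the coordinate of the $j$th largest jump, and take $x_j=\gamma_{(j)}$. Since $m_j\le2(r+h_j)$, we have $a(w)=\sum_jx_j^2/m_j\ge J(r)/(2r^2)$. The claim follows from (B.1) and (C.1). □

**Proof of (ii).** For $k\ge0$ let $\delta_k=2^{-k}|\gamma|_\infty$. Let $\gamma^{[k]}$ be the restriction of $\gamma$ to $\{j:\delta_k/2<|\gamma_j|\le\delta_k\}$. Take every $B_m$ equal to

$$B=\sum_k\delta_k^{-2}\gamma^{[k]}\gamma^{[k]\top}.$$

This family is admissible. It may be used in (2.3) by continuity, because $\Sigma$ is invertible. The $\gamma^{[k]}$ have disjoint supports and $\kappa\ge1$, so

$$\gamma^\top(\Sigma+m^{-2\alpha}B)^{-1}\gamma\le\kappa\sum_k\frac{|\gamma^{[k]}|_2^2}{1+m^{-2\alpha}\delta_k^{-2}|\gamma^{[k]}|_2^2}\le\kappa\sum_k\min\big(|\gamma^{[k]}|_2^2,\ m^{2\alpha}\delta_k^2\big).$$

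Put $\nu=\min(p,\lfloor m^{2\alpha}\rfloor)$. We claim that the last sum is at most $12\sum_{j\le\nu}\gamma_{(j)}^2$. This is clear if $\nu=p$. Otherwise $m^{2\alpha}\le2\nu$. The groups with $\delta_k\ge2|\gamma_{(\nu)}|$ contain only coordinates of rank below $\nu$, so they contribute at most $\sum_{j\le\nu}\gamma_{(j)}^2$. The remaining groups contribute at most $2\nu\cdot\frac{16}3\gamma_{(\nu)}^2$, by a geometric sum. This proves the claim.

Since $j\le\nu$ implies $h_j\le m$ and $j\le N$,

$$\mathcal I(r)\le12\kappa r^2\sum_{j\le N}\gamma_{(j)}^2\sum_{m\ge r\vee h_j}\frac1m\le48\kappa J(r).\qquad\square$$

**Proof of the corollaries.** By Theorems 1 and 2, $\mathcal R(r)\to0$ if and only if $J(r)\to\infty$. Taking $r=1$ gives Corollary 1. For Corollary 2, comparison with an integral shows that $\sum_{j\le s}(r+h_j)^{-1}$ has order $s/(r+h_s)$ when $\alpha>1/2$. It has order $\min(s,r^{2\alpha})/r$ when $\alpha<1/2$. □

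## APPENDIX D: PROOF FOR THE DATA-DRIVEN ESTIMATOR

**Proof of Theorem 3.** Let $\mathcal S$ be the support of $\gamma$. Apply Lemma 4 to $M/3$ times the coefficient sequences of $V_M(t)$ and $V_{64M}(t)$ for $t\in M\mathbb Z$. Include also the sequences $m\psi_m(t-\cdot)$, for $m\le M$ and all test points $t$ of levels $R\le M$. Let $E$ be the resulting event, so that $\mathbb P(E)\to1$. Throughout, $n$ is large. The proof has four steps.

*Step 1. The preliminary estimates.* The weights attached to $u>0$ in $V_k$ have sum one and first moment zero. Thus, in the maximum norm, $\mathbb EV_k(t)=\gamma+O(k^2/n^2)$ if $|t-\tau|\le k$, and $\mathbb EV_k(t)=O(k^2/n^2)$ if $|t-\tau|>3k$. For $k\in\{M,64M\}$ this bias is $o(e_n)$, and on $E$ the noise is $O(e_n)$.

By Assumption 3.4, $|t_0-\tau|\le3M$ on $E$. This leaves at most seven values of $t_0$. By a union bound, it suffices to analyze the procedure with $t_0$ fixed at one of them.

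Define $\tilde\gamma$ by computing $V_{64M}(t_0)$ with $\tilde\epsilon$ in place of $\epsilon$. Set its entries outside $\mathcal S$ to zero, and clip the others so that $\tilde\gamma_j/\gamma_j\in[1/2,2]$. On $E$ the clipping is inactive, $\hat\gamma$ has support $\mathcal S$, and

$$\max_{j\in\mathcal S}|\hat\gamma_j/\tilde\gamma_j-1|\le CM^{-\beta}e_n/\delta^\dagger\le M^{-\beta}.\tag{D.1}$$

The vector $\tilde\gamma$ depends only on innovations at distance more than $60M$ from $\tau$. At test points, the variables $(\psi_m*\tilde\epsilon)_t$ with $m\le M$ depend only on innovations within $43M$ of $\tau$. We call the latter the central innovations.

*Step 2. Decoupling the ranks.* Let $\tilde\iota$ be drawn like $\iota$, with $\tilde\gamma$ in place of $\hat\gamma$. Condition on innovations for which $E$ holds and on identical earlier draws. By (D.1), the laws $P$ and $Q$ of the next draw satisfy $Q(i)\propto P(i)e^{U(i)}$ with $|U(i)|\le2\theta M^{-\beta}$. By Hoeffding's lemma,

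$$\mathrm{KL}(P,Q)=\log\mathbb E_Pe^{U}-\mathbb E_PU\le2\theta^2M^{-2\beta}.$$

The divergence between the laws of the full sequences is therefore at most $2N\theta^2M^{-2\beta}\le2\theta^2(H/M)^{2\alpha}\to0$. By Pinsker's inequality we can couple them, given the innovations, so that $\mathbb P(\iota\ne\tilde\iota)\to0$. The conditional law of $\tilde\iota$ given all innovations depends only on $\tilde\gamma$. Hence $(\tilde\gamma,\tilde\iota)$ is independent of the central innovations.

Put $x_j=\tilde\gamma_{\tilde\iota(j)}$ and $\tilde a=\sum_jx_j^2/m_j$, which depends on the level $R$. Except with probability $p^22^{-\theta}=n^{-2}$, every draw picks an entry at least half as large as the largest remaining one. In that case $|x_j|\ge|\gamma_{(j)}|/4$, and at every level

$$R^2\tilde a\ge J(R)/32.\tag{D.2}$$

Let $E'$ be the event that $E$ holds, $\iota=\tilde\iota$, and (D.2) holds. Then $\mathbb P(E')\to1$.

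*Step 3. The statistic at a test point.* Work on $E'$. By Lemma 1(i) and (D.1), the jump part of (2.4) has the correct sign and size at least $R\tilde a/512$.

By Lemma 1(ii), the trend part is at most $Cn^{-2}\sum_j|x_j|m_j^2$. If $R\le H$, this is at most $Cn^{-2}(NH^5\tilde a)^{1/2}\le C\tilde a^{1/2}$. If $H<R\le M$, then all $m_j=R$, and it is at most $C(M/n)^2R\tilde a/\delta^\dagger=o(R\tilde a)$.

For the noise part, let $\xi_j=(\psi_{m_j}*\epsilon)_{t,\tilde\iota(j)}$, and define $\tilde\xi_j$ likewise from $\tilde\epsilon$. By (D.1), the noise part is at most

$$W+2\sum_j|x_j||\xi_j-\tilde\xi_j|,\qquad\text{where}\quad W=\Big|\sum_jx_j\tilde\xi_j\Big|+M^{-\beta}\sum_j|x_j\tilde\xi_j|.$$

On $E$ we have $|\xi_j-\tilde\xi_j|\lesssim M^{1/2-\beta}(\log n)^{1/2}/m_j$. Since $\alpha>1/2$, we also have $\sum_{j\le N}1/m_j\lesssim H^{2\alpha-1}$. By Cauchy–Schwarz,

$$\sum_j|x_j||\xi_j-\tilde\xi_j|\lesssim(H/M)^{\alpha-1/2}(\tilde a\log n)^{1/2}=o(\tilde a^{1/2}).$$

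Together with (D.2), these bounds show that a wrong sign on $E'$ forces

$$W/\tilde a^{1/2}\ge cJ(R)^{1/2}-C.\tag{D.3}$$

*Step 4. The second moment of $W$.* By the independence in Step 2, the conditional law of $W$ given $(\tilde\gamma,\tilde\iota)$ is obtained by treating the weights and indices as constants. For constant weights and indices, Lemma 3 and (C.1) give $\|\sum_jx_j\xi_j\|\lesssim\tilde a^{1/2}$. Minkowski's inequality and (1.2) give

$$\|\tilde\xi_j\|\lesssim m_j^{-1/2},\qquad\|\xi_j-\tilde\xi_j\|\lesssim M^{-\beta}m_j^{-1/2}.$$

Moreover $M^{-\beta}\sum_j|x_j|m_j^{-1/2}\le M^{-\beta}(N\tilde a)^{1/2}\le\tilde a^{1/2}$. Hence $\mathbb E(W^2/\tilde a)\le C$.

By (D.3), the probability that $E'$ holds and level $R$ is incorrect is at most $C/J(R)$. We have $J(2R)\ge2J(R)$, $J(R(r))\ge J(r)/256$ and $J(M)\ge\delta^{\dagger2}M/2\to\infty$. Summing over $\min\{R(r),M\}\le R\le M$ and applying Lemma 2 completes the proof. □

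## APPENDIX E: PROOF FOR THE AGGREGATED CUSUM

**Proof of Proposition 1.** A Gaussian union bound over coordinates and window positions gives $\bar Z=o_{\mathbb P}(|w|_1)$. At a deterministic time $t$, we have

$$|(\hat w-w)^\top Y_t|\le o_{\mathbb P}(1)\sum_j|w_j||Y_{t,j}|=o_{\mathbb P}(|w|_1).$$

Also $|w^\top\gamma|=o(|w|_1)$. Hence, for $t=\tau+u$ with $u$ fixed,

$$\frac{D_{t+1}-D_t}{|w|_1}=-\frac{w^\top z_t}{|w|_1}-c_0(\zeta_t-\zeta_{t-1})+o_{\mathbb P}(1).$$

Every subsequence has a further subsequence along which $|w|_2/|w|_1\in[0,1]$ converges. Along it, the finite-dimensional distributions of $(D_{\tau+u}-D_\tau)/|w|_1$ converge to those of a Gaussian process on $\mathbb Z$ with stationary increments and, almost surely, no ties.

Among $K+1$ consecutive points, at most one maximizes this process over its own neighborhood of radius $K$. By stationarity of the increments, each does so with probability at most $1/(K+1)$. Therefore $\limsup_n\mathbb P(\tilde\tau=\tau+u)\le1/(K+1)$ for all fixed $u$ and $K$. Letting $K\to\infty$ proves the proposition. □
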